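# Estimating Accuracy Change in Human–AI Decision-Making: Minimax Error and the Identification Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Many studies of AI advice record final decisions but no initial judgments. How precisely can such a study estimate the change in human accuracy? Recent work shows that, with $n$ records and human–AI agreement rate $g$, the best worst-case absolute error lies between $g/2$ and $g/2+\sqrt{g/(4n)}$. We close this gap. For every $n$ and $g>0$, the minimax error exceeds $g/2$ by $g(1+ng)^{-3/2}e^{-\kappa ng}$ up to universal constant factors, where $\kappa\approx0.5323$. When $g$ is unknown, the worst-case excess has order $1/n$, and we find the optimal exponent at each nondegenerate distribution. Under squared error, the minimax risk at fixed $g$ is $g^2/4+g/(4n)-1/(4n^3)+O(n^{-10/3})$. The same analysis gives the minimax risk, through third order, in the missing-outcome problem of Dominitz and Manski.

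## 1 Introduction

A person whose final answer matches an AI recommendation may have been persuaded, or may have held that answer all along. Anonymous (2027) quantify the consequence for evaluation. If people either keep their answer or adopt the advice, final decisions confine the accuracy change to an interval whose width is the agreement rate $g$. Every estimator therefore has worst-case expected absolute error at least $g/2$. We call this value the *identification floor*.

However, the floor is the error of an analyst who already knows the interval. A study must locate the interval from $n$ records, and the guarantee in that work adds $\sqrt{g/(4n)}$ for doing so. General results on interval-identified parameters concern Gaussian models, first-order asymptotics, or particular estimators (Tetenov, 2009; Song, 2014; Dominitz & Manski, 2017). This leaves the question we address: how far above the floor is the smallest error that a finite study can guarantee?

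Our contributions are:

- We replace the bound $g/2$ by a strictly larger one at every sample size, and construct an estimator that matches the excess up to a universal constant.
- We determine the cost of not knowing $g$, extend the result to departures from keep-or-adopt behavior, and give the exact condition under which the floor is attained.
- We derive the minimax squared error through third order, both for accuracy change and for a population proportion with missing outcomes.

## 2 Minimax Error from Final Decisions

We use the setting of Anonymous (2027). A trial has a true label $y$, an initial judgment $\hat y_{\rm h}$, advice $\hat y_{\rm a}$, and a final decision $\hat y\in\{\hat y_{\rm h},\hat y_{\rm a}\}$. There are at least two labels. We observe $n$ i.i.d. records $o=(y,\hat y_{\rm a},\hat y)$ with distribution $p_o$, and the target is

$$\Delta=\Pr(\hat y=y)-\Pr(\hat y_{\rm h}=y).$$

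Code a record as $X=1$ if $\hat y=\hat y_{\rm a}=y$, as $X=-1$ if $\hat y=\hat y_{\rm a}\ne y$, and as $X=0$ otherwise. Let $p_\pm=\Pr(X=\pm1)$ and $g=p_++p_-$. A trial changes correctness by either $0$ or $X$, and its record permits both. The identified set is thus $[-p_-,p_+]$ (Anonymous, 2027, Proposition 1).

For $0<g\le1$ and $s\in\{1,2\}$, define

$$R_s(n,g)=\inf_T\ \sup_q\ \mathbb E_q|T-\Delta(q)|^s.$$

Here $q$ ranges over trial distributions with agreement rate $g$, and the estimator $T$ may be randomized and may use $g$. Thus $R_1(n,g)$ is the strongest worst-case lower bound on absolute error that depends only on $n$ and $g$. The previous bounds are

$$\frac g2\le R_1(n,g)\le\frac g2+\sqrt{\frac g{4n}}\tag{1}$$

(Anonymous, 2027, Proposition 1 and Appendix D.3). The upper bound uses the *midpoint estimator* $\widehat m_n=\sum_iX_i/(2n)$.

Let $\mathrm{kl}(x\|\rho)=x\log\frac x\rho+(1-x)\log\frac{1-x}{1-\rho}$. For $0<w<1$, put

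$$\kappa(w)=\min_{0<\rho\le1-w}\mathrm{kl}(\rho+w\|\rho),\qquad \psi_w(\lambda)=(1+\lambda)^{-3/2}e^{-\kappa(w)\lambda}.$$

The function $\kappa$ is Vajda's tight lower bound on relative entropy at $L_1$ distance $2w$ (Vajda, 1970; Fedotov et al., 2003). Numerically, $\kappa(1/2)\approx0.5323$.

**Theorem 1** (Minimax absolute error)**.** *There are universal constants $0<c\le C$ such that, for all $n\ge1$ and $0<g\le1$,*

$$\frac g2+c\,g\,\frac{e^{-\kappa(1/2)ng}}{(1+ng)^{3/2}}\ \le\ R_1(n,g)\ \le\ \frac g2+C\,g\,\frac{e^{-\kappa(1/2)ng}}{(1+ng)^{3/2}}.$$

No finite sample attains the floor, but the excess falls exponentially in the expected number of agreements (proof in Appendices A, B.1, and B.2). To approach the floor, an estimator must be nearly unbiased for the center of the identified set and must rarely leave the set. The lower bound measures the conflict between these two requirements.

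The estimator in the upper bound multiplies the average of $X$ over the $K$ agreement trials by $g/2$ and by a weight. Near $K=ng$, this weight is approximately $1+0.72\,(K/(ng)-1)$. The midpoint estimator has slope $1$ in place of $0.72$, and Section 3.1 shows that it loses an exponential factor when $g<1$.

**Corollary 1** (Required sample size)**.** *The smallest $n$ for which $R_1(n,g)\le(1+\varepsilon)g/2$ satisfies*

$$\kappa(1/2)\,ng=\log(1/\varepsilon)-\tfrac32\log\log(1/\varepsilon)+O(1)$$

*as $\varepsilon\to0$, uniformly in $g$.*

This follows by inverting $\psi_{1/2}$, since $ng$ moves in steps of at most one. By comparison, Eq. 1 certifies the same error only when $ng\ge\varepsilon^{-2}$.

## 3 Changing the Information and the Criterion

Section 2 treats a known agreement rate, keep-or-adopt behavior, absolute error, and independent classification trials. We vary each in turn.

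### 3.1 Unknown Agreement Rate

Let $\mathrm{exc}(T,p_o)=\max_{\Delta\in[-p_-,p_+]}\mathbb E|T-\Delta|-g/2$ denote the excess error at a record distribution.

**Proposition 1** (Worst-case excess)**.** *For every $n$ and every estimator $T$, some $p_o$ has $\mathrm{exc}(T,p_o)\ge1/(16n)$. Conversely, every $p_o$ satisfies*

$$\mathrm{exc}(\widehat m_n,p_o)\le\frac1n\min\left\{\frac14,\ e^{-1-0.28\,ng}\right\}.$$

The hard distributions have $g$ of order $1/n$. At a fixed distribution, the optimal exponent can also be identified. Write $p=(p_+,p_-,1-g)$ and define

$$I(p)=\inf\left\{\mathrm{KL}(v\|p):\ \tfrac12(v_+-v_-)\notin[-p_-,p_+]\right\},$$

where $v=(v_+,v_-,v_0)$ ranges over probability vectors.

**Proposition 2** (Optimal exponent at each distribution)**.** *Suppose $\mathrm{exc}(T_n,p_o)\to0$ for every $p_o$. Whenever $p$ has positive entries,*

$$\liminf_{n}\frac1n\log\mathrm{exc}(T_n,p_o)\ \ge\ -I(p)\ =\ \lim_n\frac1n\log\mathrm{exc}(\widehat m_n,p_o).$$

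*For each $0<g<1$, some such $p$ with agreement rate $g$ has $I(p)<\kappa(1/2)g$.*

Among estimators that approach the floor everywhere, the midpoint therefore has the best exponent at all these distributions simultaneously. Knowing $g$ leaves the identified set unchanged, yet strictly improves the worst-case exponent. Appendix B.5 proves both propositions.

### 3.2 Support Violations

Now allow $\Pr(\hat y\notin\{\hat y_{\rm h},\hat y_{\rm a}\})\le\eta$. Let $r_+$ and $r_-$ be the probabilities that the final decision disagrees with the advice and is, respectively, correct or incorrect. Anonymous (2027, Theorem 3) show that the sharp identified set is

$$[-p_--\min(\eta,r_-),\ p_++\min(\eta,r_+)].\tag{2}$$

Write $R_s^\eta(n,g)$ for the minimax risk in this model. For $0\le\eta\le(1-g)/2$, the largest half-width is $g/2+\eta$.

**Proposition 3** (When the floor is attained)**.** *Let $0\le\eta\le(1-g)/2$ and $w=1/2+\eta/g$. If $w<1$, then $R_1^\eta(n,g)-g/2-\eta$ is bounded above and below by positive multiples of $g\psi_w(ng)$, with constants depending only on $w$. For every such $\eta$,*

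$$R_1^\eta(n,g)=g/2+\eta\quad\Longleftrightarrow\quad2\eta\,[1-(1-g)^n]\ge g.$$

*The equivalence does not require $w<1$.*

### 3.3 Squared Error

Under squared error, the floor is $g^2/4$ and the midpoint has maximum risk $g^2/4+g/(4n)$.

**Proposition 4** (Minimax squared error)**.** *For all $n$ and $g$, $R_2(n,g)<g^2/4+g/(4n)$. For $ng\ge1$, with a universal constant in the remainder,*

$$R_2(n,g)=\frac{g^2}4+\frac g{4n}-\frac1{4n^3}+O\!\left(g^2(ng)^{-10/3}\right).$$

The midpoint is thus never minimax. At fixed $g$, however, no estimator gains more than $(1+o(1))/(4n^3)$ over it, and linear shrinkage achieves this gain (Appendix B.4).

### 3.4 General Losses and Dependent Trials

**Corollary 2** (Bounded interval records)**.** *Suppose we observe i.i.d. pairs with $l_i\le0\le u_i$ and $u_i-l_i\le1$, and the target lies in $[\mathbb El_i,\mathbb Eu_i]$, an interval of width $g$. Then the upper bounds in Theorem 1 and Propositions 1 and 4 are attainable for this target.*

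Following the randomization device of Schlag (2006), draw $X_i=1$ with probability $u_i$, $X_i=-1$ with probability $-l_i$, and $X_i=0$ otherwise. Then $[-p_-,p_+]=[\mathbb El_i,\mathbb Eu_i]$, and all our estimators use only the $X_i$.

The corollary covers losses in $[0,1]$ on continuous or open-ended decisions, provided an unchanged answer is always possible. It also covers arbitrary dependence among a participant's trials. In that case, average the endpoints within each participant and let $n$ count participants.

## 4 Applications

### 4.1 Agreement Rates in Published Studies

The median agreement rate reconstructed by Anonymous (2027) is $0.75$, which gives a floor of $37.5$ percentage points. Table 1 shows that twenty independent records bring the worst-case error within $0.03$ points of it.

**Table 1: Guaranteed excess over the floor at $g=0.75$.** Entries are percentage points, rounded up.

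| Bound | $n=10$ | $n=20$ | $n=50$ |
|---|---|---|---|
| Eq. 1 | 13.7 | 9.7 | 6.2 |
| Proposition 1 | 0.46 | 0.028 | 0.000021 |

### 4.2 Missing Outcomes

Consider estimating a population proportion from $N$ randomly sampled respondents. The response rate $\pi\in(0,1)$ is known, and nonrespondents' outcomes are unrestricted. Dominitz & Manski (2017; 2024) show that the midpoint estimate has maximum squared error $\frac14[(1-\pi)^2+\pi^2/N]$. The next result optimizes over all estimators (Appendix A).

**Corollary 3** (Minimax error with nonresponse)**.** *For fixed $\pi$, the minimax squared error is*

$$\frac14\left[(1-\pi)^2+\frac{\pi^2}N-\frac{\pi^4}{(1-\pi)^2N^3}\right]+O(N^{-10/3}).$$

*If $\pi\le1/3$, the minimax absolute error equals $(1-\pi)/2$ for every $N\ge1$. Otherwise it exceeds this value by an amount of exact order $\psi_w(N)$, where $w=(1-\pi)/(2\pi)$.*

## 5 Related Work

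The model, the identified sets, and the floor are due to Anonymous (2027), who build on Manski (1989). Song (2014) proves local asymptotic optimality of midpoint decisions, and Dominitz & Manski (2017) compute the finite-sample maximum risk of a midpoint predictor. Stoye (2007) finds that further observations eventually have no value in treatment choice with missing outcomes, which parallels Proposition 3.

The closest precedent for Theorem 1 is Tetenov (2009), who studies maximum absolute and squared error in a Gaussian location model. With half-width $w$ and noise level $\sigma$, the absolute error $\mathbb E|w+\sigma Z|$ exceeds $w$ by order $\sigma^3e^{-w^2/(2\sigma^2)}$. This has the shape of our bound, but a normal approximation is inaccurate at this scale and would suggest $1/2$ in place of $\kappa(1/2)$. Berend et al. (2014) connect Vajda's bound to large deviations of empirical distributions.

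Our proofs use exponential tilting (Bahadur & Ranga Rao, 1960), and Proposition 2 adapts the change-of-measure argument of Bahadur (1960). The squared-error bound combines likelihood expansions (Bhattacharyya, 1946) with the idea of proving minimax bounds through the bias function (Hodges & Lehmann, 1951).

## 6 Conclusion and Discussion

We determined how far the best estimate of accuracy change remains above its identification floor. The excess is always positive, but at commonly reported agreement rates it becomes negligible after a few dozen independent records. Under worst-case absolute error, further effort is then better spent on measuring initial judgments.

Theorem 1 fixes the exponent and the polynomial factor, but we have not determined the leading constant. The constant in Proposition 1 is known only to within a factor of four. Finding these constants, and the optimal exponent when $g$ is known only to lie in an interval, remain open.

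---

**Appendix roadmap.** Appendix A reduces the results with known $g$ to one theorem about binomial counts. Appendix B proves that theorem and then treats unknown $g$. Unless stated otherwise, constants depend only on $w$.

## A A Common Reduction

Fix $n\ge1$, $0<g\le1$, and $w>0$, and write $\lambda=ng$. Under $P_\rho$, let $K\sim\mathrm{Bin}(n,g)$ and $J\mid K\sim\mathrm{Bin}(K,\rho)$. Define

$$\mathcal E_s=\inf_{U}\ \sup_{\rho\in[0,1],\,|\tau-\rho|\le w}\mathbb E_\rho|U(J,K)-\tau|^s-w^s.$$

Randomizing $U$ does not help, by Jensen's inequality. Clipping $U$ to $[-w,1+w]$ cannot increase its error.

**Theorem 2** (Excess in the count experiment)**.**

1. *If $w<1$, then $\mathcal E_1\ge c_w\psi_w(\lambda)$ with $c_w>0$.*
2. *If $w<1$, and either $w\ge1/2$ or $g=1$, then $\mathcal E_1\le C_w\psi_w(\lambda)$.*
3. *$\mathcal E_1=0$ if and only if $(2w-1)[1-(1-g)^n]\ge1$.*
4. *Always $\mathcal E_2<1/(4\lambda)$. For $\lambda\ge1$, $\ \mathcal E_2=\dfrac1{4\lambda}-\dfrac g{16w^2\lambda^3}+O(\lambda^{-10/3})$.*

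**Deduction of the main results.** For $0\le\eta\le(1-g)/2$ and $w=1/2+\eta/g$, we claim that

$$R_s^\eta(n,g)=g^s(w^s+\mathcal E_s).\tag{3}$$

Let $K$ count agreements and $J$ count correct agreements. Put $\rho=p_+/g$ and $\tau=1/2+\Delta/g$. Equation 2 gives $|\tau-\rho|\le w$, so $T=g(U-1/2)$ proves "$\le$".

For "$\ge$", fix the conditional law of a record given $X$, choosing $r_+=r_-=(1-g)/2\ge\eta$. By Eq. 2, every pair $(\rho,\tau)$ with $|\tau-\rho|\le w$ arises in this submodel. The counts $(J,K)$ are sufficient there, and conditioning on them does not increase a convex loss.

Equation 3 and Theorem 2 give Theorem 1 and Propositions 3 and 4.

For Corollary 3, let $\rho$ be the respondents' proportion. The population proportion is $\pi\tau+(1-\pi)/2$, where $\tau$ ranges over $|\tau-\rho|\le(1-\pi)/(2\pi)$. Apply Theorem 2 with $g=1$ and $n=N$.

**Bias and overshoot.** Define

$$b(\rho)=\mathbb E_\rho U-\rho,\qquad A(\rho)=\mathbb E_\rho(U-\rho-w)_+,\qquad B(\rho)=\mathbb E_\rho(\rho-w-U)_+.$$

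The worst target is an endpoint, and $|z|=2z_+-z$. Hence

$$\max_{|\tau-\rho|\le w}\mathbb E_\rho|U-\tau|-w=\max\{2A-b,\ 2B+b\}\ \ge\ \max\{|b|,\ A+B\}.\tag{4}$$

The same identity holds for any interval, with bias measured from its center.

**The critical pair.** For $w<1$ and $0<\rho<1-w$, Taylor's formula gives

$$\phi(\rho):=\mathrm{kl}(\rho+w\|\rho)=\int_0^w\frac{(w-t)\,dt}{(\rho+t)(1-\rho-t)}.$$

Thus $\phi''>0$, and $\phi'(\rho)<0$ whenever $\rho+w\le1/2$. Also,

$$\phi'(\rho)=\log\frac{(\rho+w)(1-\rho)}{\rho(1-\rho-w)}-\frac w{\rho(1-\rho)}\tag{5}$$

runs from $-\infty$ to $+\infty$. Therefore $\phi$ has a unique minimizer $\rho_*$, it is interior, and $x:=\rho_*+w$ lies in $(1/2,1)$. Below, $\kappa=\kappa(w)=\mathrm{kl}(x\|\rho_*)$.

## B Proofs

### B.1 Lower Bound on Absolute Error

We prove Theorem 2(1). The argument shows that small bias at $x$ forces overshoot at parameters near $\rho_*$.

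Let $U\in[-w,1+w]$ have maximum excess $\varepsilon$. By Eq. 4, $|b|\le\varepsilon$ and $A\le\varepsilon$ everywhere. Put

$$\xi=J/\lambda-x,\qquad\zeta=(K-J)/\lambda-(1-x),\qquad Q=\xi^2+\zeta^2.$$

Under $P_x$, both $\xi$ and $\zeta$ have mean zero, and $\mathbb E_xQ\le1/\lambda$.

**The likelihood ratio.** We have $dP_{\rho_*+t}/dP_x=e^{\lambda F(t)}$, where

$$F(t)=(x+\xi)\log\frac{\rho_*+t}x+(1-x+\zeta)\log\frac{1-\rho_*-t}{1-x}.$$

Let $\theta=w/[\rho_*(1-\rho_*)]$, which is $F'(0)$ at $\xi=\zeta=0$. Define $t_0$ by $F(0)=-\kappa-\theta t_0$. It is a linear form in $(\xi,\zeta)$, so $\mathbb E_xt_0=0$.

Since $F$ is smooth in $t$ and affine in $(\xi,\zeta)$, there are $0<\delta_0<\min(\rho_*,1-\rho_*)$ and $C_1>0$ such that $t_0^2\le C_1Q$ and

$$F(t)-t^2\ge-\kappa+\theta(t-t_0)-C_1(t^2+Q)\qquad(|t|\le\delta_0).\tag{6}$$

**A data-dependent threshold.** Choose constants in the following order:

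- $M=C_1(3C_1+4)/\theta$;
- $\delta>0$ with $M^2\delta\le1$ and $(3C_1+3)\delta\le\delta_0^2/2$;
- $C_2=2+C_1/(4M)$ and $M'=M+2+C_2/\delta$;
- $\lambda_0=\max\{(M'+1)^2,\ 6/\delta_0^2\}$.

Assume first that $\lambda\ge\lambda_0$. Set

$$V=t_0+MQ-M'/\lambda,\qquad G=\{Q\le\delta\}.$$

On $G$, each $t\in[V-1/\lambda,V]$ satisfies

$$t^2\le3\left[C_1Q+M^2Q^2+(M'+1)^2/\lambda^2\right]\le(3C_1+3)Q+3/\lambda\le\delta_0^2.$$

Substitute this bound and $t-t_0\ge MQ-(M'+1)/\lambda$ into Eq. 6. The terms in $Q$ cancel by the choice of $M$, leaving

$$\lambda[F(t)-t^2]\ge-\kappa\lambda-C_3,\qquad C_3=\theta(M'+1)+3C_1.\tag{7}$$

**Small bias forces the threshold to be crossed.** We have $U-x\le1$, $M'/\lambda\le1$, and

$$t_0+MQ\ge-\sqrt{C_1Q}+MQ\ge-C_1/(4M).$$

Hence $U-x-V\le C_2$ everywhere. Markov's inequality gives $P_x(G^c)\le1/(\delta\lambda)$, so

$$\mathbb E_x[\mathbf 1_G(U-x-V)_+]\ge b(x)-\mathbb E_xV-\frac{C_2}{\delta\lambda}\ge\frac2\lambda-\varepsilon.\tag{8}$$

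**Averaging the overshoot.** Using $A\le\varepsilon$ and Fubini's theorem,

$$\frac{2\varepsilon}{\sqrt\lambda}\ge\int_{-\delta_0}^{\delta_0}A(\rho_*+t)e^{-\lambda t^2}dt=\mathbb E_x\int_{-\delta_0}^{\delta_0}(U-x-t)_+\,e^{\lambda[F(t)-t^2]}\,dt.$$

Restrict the right side to $G$ and $t\in[V-1/\lambda,V]$. Equations 7 and 8 then give

$$\frac{2\varepsilon}{\sqrt\lambda}\ge\frac{e^{-\kappa\lambda-C_3}}\lambda\left(\frac2\lambda-\varepsilon\right).$$

Thus either $\varepsilon\ge1/\lambda$ or $\varepsilon\ge\frac12e^{-C_3}\lambda^{-3/2}e^{-\kappa\lambda}$. Both imply the claim.

Finally, $\mathcal E_1$ is nonincreasing in $n$, because trials can be discarded at random. If $\lambda<\lambda_0$, increase $n$ until $ng\in[\lambda_0,\lambda_0+1]$. This bounds $\mathcal E_1$ below by a positive constant. □

### B.2 A Matching Estimator

We prove Theorem 2(2) with an estimator of the form

$$U=\tfrac12+\omega_K\left(J/K-\tfrac12\right),\qquad\omega_0=0,\qquad\mathbb E\omega_K=1,\tag{9}$$

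where $U=1/2$ at $K=0$. It is exactly unbiased, and symmetry gives $B(\rho)=A(1-\rho)$. By Eq. 4, it suffices to bound $\sup_\rho A(\rho)$.

**Overshoot at a fixed count.** Given $K=k\ge1$ and a weight $\omega>0$, the expected overshoot is

$$H_k(\rho,\omega)=\frac\omega k\,\mathbb E\left(\mathrm{Bin}(k,\rho)-kx'\right)_+,\qquad x'=\frac12+\frac{\rho+w-1/2}\omega.$$

We claim that there are $a,C_4,C_5>0$ and a neighborhood of $\omega=1$ on which

$$H_k(\rho,\omega)\le C_5k^{-3/2}e^{-k\Lambda(\omega)},\qquad\Lambda(\omega)=\kappa-a(\omega-1)-C_4(\omega-1)^2,\tag{10}$$

for all $k\ge1$ and $\rho\in[0,1]$.

For $\omega$ near one, $x'\ge\rho+w/2$ for every $\rho$. Put $\Phi(\rho,\omega)=\mathrm{kl}(x'\|\rho)$, with value $+\infty$ if $x'>1$. At $(\rho_*,1)$ we have $\Phi=\kappa$, $\partial_\rho\Phi=0$, and $\partial_\rho^2\Phi>0$. Define

$$a=-\partial_\omega\Phi(\rho_*,1)=\left(x-\tfrac12\right)\log\frac{x(1-\rho_*)}{\rho_*(1-x)}>0.$$

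Expand $\Phi$ to second order and absorb the mixed term into the positive term in $(\rho-\rho_*)^2$. For suitable $C_4$ and small $\delta_1$, this gives $\Phi\ge\Lambda(\omega)$ when $|\rho-\rho_*|\le\delta_1$ and $\omega$ is near one.

In this region, $x'$ stays in a compact subset of $(0,1)$, and $\gamma=\log\frac{x'(1-\rho)}{\rho(1-x')}$ is bounded below by a positive constant. Tilting gives

$$\Pr\{\mathrm{Bin}(k,\rho)=j\}=\Pr\{\mathrm{Bin}(k,x')=j\}\,e^{-k\Phi-\gamma(j-kx')}.$$

The binomial probability on the right is $O(k^{-1/2})$ uniformly in $j$, by Stirling's formula. Moreover, $\sum_{j>kx'}(j-kx')e^{-\gamma(j-kx')}=O(1)$. This proves Eq. 10 for $|\rho-\rho_*|\le\delta_1$.

On the compact set $\{\rho\in[0,1]:|\rho-\rho_*|\ge\delta_1\}$, we have $\Phi(\rho,1)>\kappa$. Since $\Phi$ is lower semicontinuous, there is $c_1>0$ such that $\Phi\ge\Lambda(\omega)+c_1$ on this set for all $\omega$ near one. Chernoff's bound gives $H_k\le2e^{-k\Phi}$, which completes Eq. 10.

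If $g=1$, take $U=J/n$, and Eq. 10 with $\omega=1$ finishes the proof. From now on, let $w\ge1/2$.

**Equalizing the exponent across counts.** Define

$$f(u)=\left(1+\frac\kappa au-\beta u^2\right)\mathbf 1\{|u|\le\delta_2\}.$$

Near zero,

$$(1+u)\Lambda(f(u))=\kappa+\left(a\beta-\kappa-C_4\kappa^2/a^2\right)u^2+O(u^3).$$

Choose $\beta$ so that the quadratic coefficient is positive. Then choose $\delta_2\le1/2$ so small that, for $|u|\le\delta_2$, this expression is at least $\kappa$ and $f(u)$ stays in the interior of the neighborhood where Eq. 10 holds.

For all real $u$, $|f(u)-1-\kappa u/a|\le Cu^2$. The variable $K/\lambda-1$ has mean zero and variance at most $1/\lambda$, so $\mathbb Ef(K/\lambda-1)=1+O(1/\lambda)$. For large $\lambda$, set

$$\omega_k=\frac{f(k/\lambda-1)}{\mathbb Ef(K/\lambda-1)}.$$

These weights satisfy Eq. 9.

If $|k/\lambda-1|\le\delta_2$, then $\omega_k=f(k/\lambda-1)+O(1/\lambda)$, and hence $k\Lambda(\omega_k)\ge\kappa\lambda-O(1)$. Since $k\ge\lambda/2$, Eq. 10 bounds the conditional overshoot by $C\lambda^{-3/2}e^{-\kappa\lambda}$. For every other $k$, $U=1/2\le\rho+w$, so there is no overshoot.

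Averaging over $K$ proves the bound for large $\lambda$. For bounded $\lambda$, the constant estimator $1/2$ has excess at most $1/2$, which suffices. □

### B.3 Exact Attainment of the Floor

We prove Theorem 2(3). Let $z=\Pr(K>0)=1-(1-g)^n$.

If $(2w-1)z\ge1$, use Eq. 9 with $\omega_k=1/z$ for $k\ge1$. This estimator is unbiased and has $|U-1/2|\le1/(2z)\le w-1/2$. Thus $A=B=0$, and its excess is zero.

Conversely, suppose $\mathcal E_1=0$. Clipped estimators form a compact finite-dimensional set on which maximum risk is continuous, so some $U$ attains zero excess. Equation 4 gives $b=A=B=0$ everywhere.

Every possible sample has positive probability for all $0<\rho<1$. Hence $|U-\rho|\le w$ for all such $\rho$, which gives $1-w\le U\le w$. The event $K=0$ contributes equally under $P_0$ and $P_1$, so

$$1=\mathbb E_1U-\mathbb E_0U\le(2w-1)z.\qquad\square$$

### B.4 Squared Error

We prove Theorem 2(4). Put $\mu=2\rho-1$, $h=2w$, and $W=2U-1$, and index expectations by $\mu$. Represent the counts by i.i.d. $X_i\in\{-1,0,1\}$ with $\Pr(X_i=\pm1)=g(1\pm\mu)/2$, and let $S=\sum_iX_i$. Writing $b(\mu)=\mathbb E_\mu W-\mu$, we have

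$$4\mathcal E_2=\inf_W\sup_{|\mu|\le1}\Gamma(\mu),\qquad\Gamma(\mu)=2h|b(\mu)|+\mathbb E_\mu(W-\mu)^2.$$

The estimator $S/\lambda$ is unbiased with variance $(1-g\mu^2)/\lambda$.

**Upper bound.** For $W=(1-\alpha)S/\lambda$ with $0<\alpha<1$,

$$\Gamma(\mu)=2h\alpha|\mu|+\alpha^2\mu^2+\frac{(1-\alpha)^2(1-g\mu^2)}\lambda\le\frac{(1-\alpha)^2}\lambda+\alpha^2+\frac{h^2\alpha^2\lambda}{g(1-\alpha)^2}.$$

The right side is below $1/\lambda$ for small $\alpha$. For large $\lambda$, the choice $\alpha=g/(h^2\lambda^2)$ makes it $1/\lambda-g/(h^2\lambda^3)+O(\lambda^{-4})$.

**Expansion of an arbitrary estimator.** It suffices to treat large $\lambda$, since all terms in the claim are bounded for $\lambda\ge1$. By convexity and symmetry, we may replace $W(X)$ by $[W(X)-W(-X)]/2$. We may also assume that $\Gamma\le1/\lambda$ everywhere.

Let $D=W-S/\lambda$, an odd function of $X$, and let $\sigma^2=\mathbb E_0D^2$. The likelihood ratio relative to $\mu=0$ is

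$$L_\mu=\prod_i(1+\mu X_i)=\sum_j\mu^j\chi_j,$$

where $\chi_j$ is the $j$th elementary symmetric polynomial in the $X_i$. Its second moment is $\mathbb E_0\chi_j^2=\binom njg^j\le\lambda^j/j!$. Therefore

$$b(\mu)=\sum_{j\text{ odd}}b_j\mu^j,\qquad b_j=\mathbb E_0[D\chi_j],\qquad|b_j|\le\frac{\sigma\lambda^{j/2}}{\sqrt{j!}}.\tag{11}$$

Since $\Gamma(0)=1/\lambda+2b_1/\lambda+\sigma^2$, we have $b_1\le0$ and $\sigma^2\le2|b_1|/\lambda$.

Let $0\le\mu\le\lambda^{-1/2}$ and $t=\mu\sqrt\lambda$. Equation 11 gives $b'(\mu)=O(\sigma\sqrt\lambda)$ and

$$b(\mu)=b_1\mu+b_3\mu^3+O(\sigma t^5),\qquad b'(\mu)=b_1+3b_3\mu^2+O(\sigma\sqrt\lambda\,t^4).$$

Direct differentiation shows that $(1-\mu^2)\partial_\mu L_\mu=(S-\mu K)L_\mu$. Also, $\mathbb E_0[D(K-\lambda)]=0$ because $D$ is odd. Hence

$$\mathbb E_\mu[D(S/\lambda-\mu)]=\frac{(1-\mu^2)b'(\mu)}\lambda+\frac\mu\lambda\mathbb E_0[D(K-\lambda)(L_\mu-1)].\tag{12}$$

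To bound the last term, note that

$$\mathbb E_0[(L_\mu-1)^2\mid K]=(1+\mu^2)^K-1\le\mu^2Ke^{K/\lambda}\le\mu^2\lambda e^{2K/\lambda}.$$

We have $\mathbb E(K-\lambda)^4\le\lambda+3\lambda^2$ and $\mathbb Ee^{4K/\lambda}\le\exp\{\lambda(e^{4/\lambda}-1)\}=O(1)$. By Cauchy–Schwarz, $\mathbb E_0[(K-\lambda)^2(L_\mu-1)^2]=O(\mu^2\lambda^2)$. A second application shows that the last term in Eq. 12 is $O(\sigma\mu^2)$.

Now expand $(W-\mu)^2=(S/\lambda-\mu+D)^2$ and discard $D^2$. This yields

$$0\ge\Gamma(\mu)-\frac1\lambda\ge2h|b_1\mu+b_3\mu^3|+\frac{2b_1+6b_3\mu^2-g\mu^2}\lambda-C\sigma\left(t^5+\frac{t^4}{\sqrt\lambda}+\mu^2\right).\tag{13}$$

**Three evaluations.** First take $\mu=2/(h\lambda)$ in Eq. 13. The terms in $b_1$ contribute $2|b_1|/\lambda$. Since $|b_3|\le\sigma\lambda^{3/2}$,

$$\sigma^2\le2|b_1|/\lambda\le C(\lambda^{-3}+\sigma\lambda^{-3/2}).$$

It follows that $\sigma=O(\lambda^{-3/2})$, $b_1=O(\lambda^{-2})$, and $b_3=O(1)$.

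Next take $\mu=\lambda^{-2/3}$, so that $t=\lambda^{-1/6}$. Apart from $2h|b_3|\lambda^{-2}$, every term on the right of Eq. 13 is $O(\lambda^{-7/3})$. Thus $b_3=O(\lambda^{-1/3})$.

Finally take $\mu=1/(h\lambda)$. The terms in $b_1$ cancel, leaving

$$\Gamma(\mu)\ge\frac1\lambda-\frac g{h^2\lambda^3}-O(|b_3|\lambda^{-3}+\sigma\lambda^{-2})\ge\frac1\lambda-\frac g{h^2\lambda^3}-O(\lambda^{-10/3}).$$

This matches the upper bound. □

### B.5 Unknown Agreement Rate

**Proposition 1.** Take $g=1/(4n)$ and two distributions that put mass $1-g$ on the same disagreement record. In the first, every agreement corrects an error, so $\Delta=g$. In the second, every agreement introduces an error, so $\Delta=-g$.

Under either distribution, the sample contains no agreement with probability $(1-g)^n\ge3/4$. On that sample, the two errors sum to at least $2g$. One of the two risks is therefore at least $3g/4=g/2+1/(16n)$.

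For the upper bound, the case $g=0$ is immediate. Otherwise, $\widehat m_n$ is unbiased for the center of the identified set, and Eq. 4 gives

$$\mathrm{exc}(\widehat m_n,p_o)=2\max\{\mathbb E(\widehat m_n-p_+)_+,\ \mathbb E(-p_--\widehat m_n)_+\}.\tag{14}$$

The inequalities $(u-g/2)_+\le u^2/(2g)$ and $\mathrm{Var}(\widehat m_n)\le g/(4n)$ bound this by $1/(4n)$. Using instead $u_+\le e^{u-1}$ and $S=\sum_iX_i$,

$$2\mathbb E(\widehat m_n-p_+)_+=\frac{\mathbb E(S-2np_+)_+}n\le\frac1n\exp\{-1-(3-e)np_+-(1-e^{-1})np_-\}.$$

Both $3-e$ and $1-e^{-1}$ exceed $0.28$. The other tail is symmetric. □

**Proposition 2.** Since $|\widehat m_n|\le1/2$, Eq. 14 is at most $\Pr(\widehat m_n\notin[-p_-,p_+])$. There are at most $(n+1)^2$ empirical frequency vectors $v$, and each has probability at most $e^{-n\mathrm{KL}(v\|p)}$. Hence

$$\mathrm{exc}(\widehat m_n,p_o)\le(n+1)^2e^{-nI(p)}.$$

For the lower bound, clip $T_n$ to $[-1,1]$, which cannot increase its excess. Fix a positive vector $v$ with $(v_+-v_-)/2=p_++2\delta$ for some $\delta>0$; the other side is symmetric. Let $P'$ give $X$ the probabilities $v$ while retaining the conditional law of the record given $X$.

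The excess under $P'$ tends to zero, so Eq. 4 gives $\mathbb E'T_n\to p_++2\delta$. The event $G_n=\{T_n\ge p_++\delta\}$ therefore has $\liminf P'(G_n)\ge\delta$.

By the law of large numbers, the sample log-likelihood ratio of $P'$ to $P=p_o$, divided by $n$, converges in $P'$-probability to $\mathrm{KL}(v\|p)$. Consequently,

$$\mathrm{exc}(T_n,p_o)\ge\mathbb E(T_n-p_+)_+\ge\delta P(G_n)\ge e^{-n\mathrm{KL}(v\|p)-o(n)}.$$

By continuity, positive vectors suffice in the infimum defining $I(p)$. This proves the lower bound, which applies to $\widehat m_n$ by Proposition 1.

For the last assertion, take the critical pair for $w=1/2$ and set

$$p=(g\rho_*,\ g(1-\rho_*),\ 1-g),\qquad v=(gx,\ g(1-x),\ 1-g).$$

Then $\mathrm{KL}(v\|p)=\kappa g$ and $(v_+-v_-)/2=p_+$. Moving $v$ in the direction $(1,1,-2)$ preserves the second equality, and the derivative of the divergence in that direction is

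$$\log\frac{x(1-x)}{\rho_*(1-\rho_*)}.$$

This vanishes only if $\rho_*=1/4$. Equation 5 gives $\phi'(1/4)=\log9-8/3\ne0$, so $\rho_*\ne1/4$. A small move along this line therefore takes the divergence strictly below $\kappa g$. A further sufficiently small move in the direction $(1,-1,0)$ makes $(v_+-v_-)/2>p_+$ and preserves the strict inequality. Hence $I(p)<\kappa g$. □
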